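# Work lost by decoding first: Worst-case limits of the dynamical Landauer principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dynamical Landauer principle relates the classical information that a quantum channel transmits to the work-like energy that it transmits. In the underlying energy task, the receiver decodes the output before extracting work from its correlation with a classical reference. *How much work can be lost by decoding first?* We determine the worst case over finite-dimensional channels, up to a universal additive constant. In units of $k_BT\ln2$, let $w$ be the decoded work at error $\epsilon$, and let $I^\omega$ be the undecoded work at error $\omega$, which is the Wang–Renner hypothesis-testing information. For $0<\epsilon\le1-1/\sqrt2$ and $0\le\omega\le\epsilon$, we prove
$$I^\omega\le\min\Big\{w+\log_2\tfrac1{\epsilon-\omega},\ \max\big\{2w,\ \tfrac53w+\tfrac13\log_2\tfrac1\epsilon\big\}\Big\}+O(1).$$
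For all such errors and every $w\ge13$, we construct a channel attaining this bound up to the constant. In particular, at a fixed common error and for large work, decoding first can lose half of the work and, to leading order, no more. The coefficients $5/3$ and $1/3$ come from a list decoder for mixed states whose error is cubic in the false-alarm probability of a binary test.

## I. Introduction

A channel that preserves correlations can be used to send messages or to deliver extractable work. Hsieh [1] proved a quantitative link between these two uses, called the *dynamical Landauer principle*. The proof places the one-shot classical capacity between two entropic quantities. The lower bound uses the hypothesis-testing information of Wang and Renner [2], evaluated on the quantum output. The upper bound is evaluated after the output has been measured, and it is this quantity that represents transmitted energy. Reference [1] observes that its upper bound is at least as tight as that of Ref. [2], but leaves the size of the improvement undetermined. The error term separating the two quantities diverges when their error parameters meet.

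The difference has a physical meaning. Measuring one part of a fixed state can reduce the work available from its correlation [3], and can even hide most of that correlation [4]. For a channel, however, the sender may adapt the signals to the measurement, and the two quantities have the same asymptotic rate [1]. This leaves the one-shot problem:

> ***(Central Question)** How much of the work that a channel can deliver is lost when the receiver has to decode first?*

Theorem 1 gives the worst-case answer up to a universal additive constant. It covers the error range of the energy bounds in Ref. [1], together with the endpoint of equal errors. There are three regimes. In the first, the upper bound follows from Cheng's coding theorem [5], and we show that it cannot be improved. The other two need new decoders (Propositions 1 and 2). Two families of channels attain the bound (Propositions 3 and 4). As consequences, we find how far the converse of Ref. [1] can improve on that of Ref. [2] (Corollary 1), and we show that the loss can be extensive at exponentially small errors (Corollary 2).

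## II. Framework

All systems are finite-dimensional. We write $[n]=\{1,\dots,n\}$ and denote the inner product by $\langle u,v\rangle$. A scalar in an operator expression means that multiple of the identity. A *test* is an operator $0\le Q\le1$, and a POVM is a finite family of tests summing to $1$.

### A. Decoded and Undecoded Schemes

Suppose the receiver holds a channel output $\rho_x$ and a classical reference storing $x$. To exploit their correlation, the receiver checks whether the two match.

**Definition 1** (Schemes). A *scheme* for a channel $\mathcal N$ is a finite family $\{p_x,\rho_x,Q_x\}$, where $p$ is a probability distribution, each $\rho_x$ is an output of $\mathcal N$, and each $Q_x$ is a test. With $\bar\rho=\sum_xp_x\rho_x$ and $\bar Q=\sum_xp_xQ_x$, its *miss* and *false-alarm* probabilities are
$$\alpha=\sum_xp_x\operatorname{tr}[\rho_x(1-Q_x)],\qquad \beta=\operatorname{tr}(\bar\rho\,\bar Q).\tag{1}$$
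The scheme is *decoded* if $Q_x=\sum_yt(x,y)E_y$ for one POVM $\{E_y\}$ and numbers $t(x,y)\in[0,1]$.

In a decoded scheme, the output is therefore measured before the reference is read. An outcome $y$ contributes to $\alpha$ and $\beta$ the amounts
$$\alpha_y=\sum_xp_x[1-t(x,y)]\operatorname{tr}(E_y\rho_x),\qquad \beta_y=\operatorname{tr}(E_y\bar\rho)\sum_xp_xt(x,y).\tag{2}$$

**Definition 2** (Undecoded and Decoded Work). $I^\epsilon(\mathcal N)$ is the supremum of $\log_2(1/\beta)$ over all schemes with $\alpha\le\epsilon$. $J^\epsilon(\mathcal N)$ is the same supremum over decoded schemes.

Clearly $0\le J^\epsilon\le I^\epsilon$. The two are equal if all outputs commute, so any gap is a quantum effect.

### B. Relation to Communication and Energy Transmission

In terms of the hypothesis-testing relative entropy, $I^\epsilon$ is the supremum of $D_h^\epsilon(\rho_{BX}\|\rho_B\otimes\rho_X)$ over the states $\rho_{BX}=\sum_xp_x\rho_x\otimes|x\rangle\langle x|$. This is the Wang–Renner converse [2]. If the Hamiltonians make $\rho_{BX}$ locally thermal, this entropy is also the work that Gibbs-preserving operations extract from $\rho_{BX}$ with error $\epsilon$, in units of $k_BT\ln2$ [6, 7]. We use the latter fact only for interpretation.

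The task of Ref. [1] instead uses a *classical version* of $\mathcal N$, obtained by adding an encoder with $M$ inputs and a measurement with $M$ outcomes. It acts on one half of a classical bipartite state and produces a joint distribution $P_{XY}$. The transmitted energy $W^\epsilon_{\rm corr}(\mathcal N)$ is the supremum, over $M$ and all these choices, of the $\epsilon$-deterministic work $W^\epsilon(P)$ extractable from the correlation of $P_{XY}$. For $0<\epsilon\le1-1/\sqrt2$, Åberg's theorem [8] gives
$$0\le\frac{W^\epsilon(P)}{k_BT\ln2}-D_0^\epsilon(P_{XY}\|P_X\times P_Y)\le\log_2\frac1{1-\epsilon},\tag{3}$$
where $D_0^\epsilon(P\|P')$ is the maximum of $-\log_2P'(\Lambda)$ over events with $P(\Lambda)>1-\epsilon$.

A second energy, $W^\epsilon_\Phi(\mathcal N)$, requires a maximally correlated input and $P_Y$ within $2\epsilon$ of uniform in trace norm. Let $J_\Phi^\epsilon(\mathcal N)$ be the supremum of $D_0^\epsilon(P_{XY}\|P_X\times P_Y)$ under these restrictions. This is the converse quantity of Ref. [1].

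**Fact 1** (Decoded Work Is the Transmitted Energy). *For $0<\epsilon<1$ we have $J_\Phi^\epsilon=J^\epsilon$. For $0<\epsilon\le1-1/\sqrt2$,*
$$J^\epsilon\le\frac{W_\Phi^\epsilon}{k_BT\ln2}\le\frac{W^\epsilon_{\rm corr}}{k_BT\ln2}\le J^\epsilon+\frac12 .\tag{4}$$

The proof is in Appendix A. The lower bound of Ref. [1] optimises $D_h^\omega$ over separable inputs. Its value is $I^\omega$ by data processing, since every separable state arises from one with a classical reference by processing that reference. Writing $C^\epsilon$ for the one-shot classical capacity, Theorem 2 of Ref. [1] thus reads
$$I^\omega-\log_2\frac{4\epsilon}{(\epsilon-\omega)^2}\le C^\epsilon\le J^{\epsilon+\delta}\qquad(0<\delta\le\omega<\epsilon\le1/2).\tag{5}$$
In particular, $I^\epsilon$ and $J^\epsilon$ are finite for $\epsilon<1/2$. Also $C^\epsilon\le J^\epsilon$, because a code with $M$ messages is a decoded scheme with $\beta=1/M$.

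### C. Three Simplifications

First, when constructing a decoded scheme from a given scheme, we may assume that the given tests are projections. Indeed, replace $\rho_x$ by $\rho_x\oplus0$ and $Q_x$ by
$$\begin{pmatrix}Q_x&\sqrt{Q_x-Q_x^2}\\ \sqrt{Q_x-Q_x^2}&1-Q_x\end{pmatrix}.$$
This preserves Eq. (1), and every POVM on the larger space compresses to a POVM on the original one.

Second, a *list decoder* [9] for outputs $\{\rho_j\}_{j\in L}$ is a POVM whose outcomes are subsets $\ell\subseteq L$. Choosing $j$ uniformly and accepting when $j\in\ell$ gives a decoded scheme with
$$\alpha'=\Pr(j\notin\ell),\qquad\beta'=\mathbb E|\ell|/|L|.\tag{6}$$

Third, consider a classical-to-quantum channel $z\mapsto\rho_z$. It suffices to use schemes labelled by its inputs. If $\rho_x=\sum_ze(z|x)\rho_z$, set $p'_z=\sum_xp_xe(z|x)$ and $p'_zQ'_z=\sum_xp_xe(z|x)Q_x$. This preserves $\alpha$, $\beta$, and the property of being decoded.

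## III. Worst-Case Bounds on the Lost Work

With the convention $\log_2(1/0)=\infty$, define
$$F_{\omega,\epsilon}(w)=\min\left\{w+\log_2\frac1{\epsilon-\omega},\ \max\left\{2w,\ \frac53w+\frac13\log_2\frac1\epsilon\right\}\right\}.\tag{7}$$

**Theorem 1** (Largest Gap between Undecoded and Decoded Work). *Let $0<\epsilon\le1-1/\sqrt2$ and $0\le\omega\le\epsilon$.*

*(a) Every channel $\mathcal N$ satisfies*
$$I^\omega(\mathcal N)\le F_{\omega,\epsilon}\big(J^\epsilon(\mathcal N)\big)+40.$$

*(b) For every real $w\ge13$ there is a classical-to-quantum channel $\mathcal N$, depending on $w$, $\omega$ and $\epsilon$, with*
$$J^\epsilon(\mathcal N)\le w,\qquad I^\omega(\mathcal N)\ge F_{\omega,\epsilon}(w)-29.$$

The constants have not been optimised. Since $F_{\omega,\epsilon}$ is increasing, part (a) also holds when both quantities are optimised over any set $\Theta$ of assisting superchannels, as in Ref. [1].

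We first place the theorem among existing results. Cheng [5] improved the error term in Eq. (5) to $\log_2[1/(\epsilon-\omega)]$. This gives the first entry of Eq. (7) as an upper bound, with no additive constant. The quadratic refinement in Remark 2 of Ref. [5] still applies at $\omega=\epsilon$, where it yields $I^\epsilon\le2C^\epsilon+2\log_2(1/\epsilon)+O(1)$. Related coding bounds have since been sharpened [10].

No lower bound on the capacity can, however, give the last entry of Eq. (7). To see this, take a classical erasure channel with erasure probability $3\epsilon$ and at least $1/\epsilon$ inputs. It has $C^\epsilon=0$. Accepting every exact match and two thirds of the erasures shows that $I^\epsilon\ge\log_2[1/(3\epsilon)]$. A bound in terms of $C^\epsilon$ therefore needs a coefficient of at least $1$ in front of $\log_2(1/\epsilon)$, whereas Theorem 1 has $1/3$.

The closest work in method is that of Dalai, Girardi and Lami [11] on zero-error list decoding for pure-state channels. They build decoders by splitting a diagonally dominant Gram matrix into pieces of small support, and they prove a converse using absolute overlaps. Proposition 3 adapts that converse to nonzero error and average list size. Lemmas 3 and 4 provide the replacement for diagonal dominance that we need for mixed states.

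## IV. Decoders: Proof of the Upper Bound

Throughout this section, fix a scheme with projective tests, miss probability at most $\omega$, and false-alarm probability $\beta>0$. Put
$$\gamma=2^{-J^\epsilon(\mathcal N)},\qquad\Delta=\epsilon-\omega.$$
Every decoded scheme with $\alpha'\le\epsilon$ has $\beta'\ge\gamma$. We will contradict this whenever $\beta$ is too small. A *random code* consists of $n$ independent samples $x_j$ from $p$, and we abbreviate $\rho_j=\rho_{x_j}$ and $Q_j=Q_{x_j}$.

### A. A Decoder with an Inconclusive Outcome

The next lemma plays the role of the Hayashi–Nagaoka inequality [12]. As in Ref. [5], the miss probability keeps the coefficient one. In addition, wrong answers are controlled separately from inconclusive ones.

**Lemma 1** (Resolvent Decoder). *Let $Q_1,\dots,Q_n$ be projections, $S=\sum_jQ_j$, and $E_j=4(1+S)^{-1}Q_j(1+S)^{-1}$. Then $\sum_jE_j\le1$ and*
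$$E_j-\frac12\sum_{i\ne j}E_i\ \ge\ Q_j-2\sum_{i\ne j}Q_i.\tag{8}$$

*Proof.* The first claim is $4S(1+S)^{-2}\le1$. For the second, put $Q=Q_j$ and $B=S-Q$. Given $v$, let $u=2(1+S)^{-1}v$. Then $2v=u+Qu+Bu$, and hence $Qv=Qu+\frac12QBu$. Expanding the norm and substituting $Qu=2v-u-Bu$ in the cross term gives
$$\begin{aligned}\|Qv\|^2&=\|Qu\|^2+2\operatorname{Re}\langle v,Bu\rangle-\langle u,Bu\rangle-\|Bu\|^2+\tfrac14\|QBu\|^2\\&\le\|Qu\|^2+2\langle v,Bv\rangle-\tfrac12\langle u,Bu\rangle .\end{aligned}$$
The last step uses $2\operatorname{Re}\langle v,Bu\rangle\le2\langle v,Bv\rangle+\frac12\langle u,Bu\rangle$. This is Eq. (8) evaluated on $v$. ∎

**Proposition 1** (First Two Regimes). *We have $\beta\ge\frac14\gamma\Delta+\frac18\gamma\min\{\gamma,\epsilon\}$.*

*Proof.* Suppose otherwise, and take $n=\lceil2/\gamma\rceil$. Then
$$r:=2(n-1)\beta-\Delta<\tfrac12\min\{\gamma,\epsilon\}.$$
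Apply Lemma 1 to a random code, treating $1-\sum_jE_j$ as an inconclusive outcome. Let $P_{\rm w}$ and $P_\perp$ be the probabilities of a wrong and of an inconclusive answer. By Eq. (8), some code satisfies
$$\tfrac32P_{\rm w}+P_\perp\le\omega+2(n-1)\beta=\epsilon+r.$$
On outcome $j$, output the list $\{j\}$. If $P_{\rm w}+P_\perp\le\epsilon$, output the empty list on the inconclusive outcome. Then $\alpha'\le\epsilon$ and $\beta'\le1/n<\gamma$.

Otherwise, let $\xi=P_{\rm w}+P_\perp-\epsilon>0$. We have $\xi\le r$ and $P_{\rm w}<2r<\epsilon$, so $\xi<P_\perp$. On the inconclusive outcome, output the full list with probability $\xi/P_\perp$ and the empty list otherwise. Now $\alpha'=\epsilon$ and $\beta'\le1/n+\xi<\gamma$. Both cases are contradictions. ∎

### B. Making False Alarms Cubically Rare

When $\epsilon\ll\gamma$, an inconclusive answer is much cheaper than a wrong one. We therefore modify each test so that it avoids the other codewords. For states $\rho_j$ and tests $\tilde Q_j$, write
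$$\mu_j=\operatorname{tr}[\rho_j(1-\tilde Q_j)],\qquad\nu_j=\sum_{i\ne j}\operatorname{tr}(\rho_j\tilde Q_i),\tag{9}$$
and let $\mu$ and $\nu$ be their averages over $j\in[n]$.

**Lemma 2** (Sharpened Tests). *For a random code and $\tau>0$, define*
$$f_i=\tau\Big(\tau+n\bar Q+\sum_{l\ne i}Q_l\Big)^{-1},\qquad\tilde Q_i=f_iQ_if_i.$$
*Then each $\tilde Q_i$ is a test, and*
$$\mathbb E\mu\le2\omega+6n\beta/\tau,\qquad\mathbb E\nu\le2\tau\omega+16\tau^2n\beta.\tag{10}$$

*Proof.* Since $0\le f_i\le1$, each $\tilde Q_i$ is a test. The triangle inequality gives $f_j(1-Q_j)f_j\le2(1-Q_j)+2(1-f_j)^2$. Consequently,
$$1-\tilde Q_j=1-f_j^2+f_j(1-Q_j)f_j\le2(1-Q_j)+3(1-f_j).$$
The first bound follows from $1-f_j\le(n\bar Q+\sum_{l\ne j}Q_l)/\tau$.

For the second, fix $i\ne j$ and put
$$K=n\bar Q+\sum_{l\ne i,j}Q_l,\qquad R=(\tau+Q_j+K)^{-1},$$
so that $f_i=\tau R$. Neither $f_i$ nor $\rho_j$ depends on $x_i$, and $n\bar Q\le K$. Averaging over $x_i$ first therefore gives
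$$n\,\mathbb E\operatorname{tr}(\rho_j\tilde Q_i)\le\tau^2\,\mathbb E\operatorname{tr}(\rho_jRKR).\tag{11}$$
Every vector satisfies $(1+\tau)Rv=v-RKv+R(1-Q_j)v$. Moreover, $\|K^{1/2}R^{1/2}\|\le1$ and $\|R\|\le1/\tau$. Hence
$$\|K^{1/2}Rv\|\le2\|K^{1/2}v\|+\tau^{-1/2}\|(1-Q_j)v\|,$$
which implies $RKR\le8K+2(1-Q_j)/\tau$. Insert this in Eq. (11), use $\mathbb E\operatorname{tr}(\rho_jK)\le2n\beta$, and sum over $i$. ∎

For $\omega=0$ and $\tau=n^2\beta$, Lemma 2 gives $\mu=O(1/n)$ and $\nu=O(n^5\beta^3)$. Setting $n\approx2^w$ and $n^5\beta^3\approx\epsilon$ produces the coefficients $5/3$ and $1/3$. The sharpened tests are still incompatible, however. We must combine them into one measurement whose miss probability is of order $\nu$, with no contribution from $\mu$.

### C. List Decompositions of Block Matrices

Let $\mathcal K=\bigoplus_j\mathcal H_j$. Write $P_j$ for the projection onto $\mathcal H_j$, and put $P_\ell=\sum_{j\in\ell}P_j$. Subscripts $jj$ and $LL$ denote compressions to the indicated blocks. Operators on a subspace are extended by zero.

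A *list decomposition* of $\Gamma\ge0$ is an expression $\Gamma=\sum_\ell\Gamma_\ell$ with $\Gamma_\ell=P_\ell\Gamma_\ell P_\ell\ge0$. Its *size operator* is $\Omega=\sum_\ell|\ell|\,\Gamma_\ell$. This is an averaged block version of factor width [11, 13]. We measure distance from the identity by
$$\Psi(s)=s+s^{-1}-2\ge0\qquad(s>0).$$

The first step is a form of restricted invertibility. Its proof is inspired by the barrier method [14] and by the randomised online version of that method [15].

**Lemma 3** (Splitting Off a Diagonal). *Let $\Gamma>0$ act on $n$ blocks, and let $L$ be a uniformly random subset of $[n]$. There are $L$-dependent operators $\Gamma'>0$ and $X=\bigoplus_{j\in L}X_j>0$ on the blocks in $L$ such that $\Gamma_{LL}=\frac12(\Gamma'+X)$, and such that*
$$\Lambda_j:=\Psi(\Gamma')_{jj}+\Psi(X_j)\tag{12}$$
*satisfies $\mathbb E[\Lambda_j\mid j\in L]=2\Psi(\Gamma)_{jj}$.*

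*Proof.* We process the blocks in order while maintaining a positive definite operator $G$ on the surviving blocks. Initially $G=\Gamma$. Let $R=G^{-1}$, extended by zero. At step $j$, put $X_j=(R_{jj})^{-1}$ and toss a fair coin.

- On tails, delete block $j$ from $G$. The new inverse is $R-RX_jR$.
- On heads, put $j$ in $L$ and replace $G$ by $G-\frac12X_j$. The new inverse is $R+RX_jR$, so $G$ remains positive definite.

Both formulas follow by multiplication, using $X_jRP_j=P_j$. They show that $R$ is a martingale with mean $\Gamma^{-1}$.

At the end, $G=\Gamma_{LL}-\frac12X$, and we set $\Gamma'=2G$. The final $R_{jj}$ equals $2(\Gamma'^{-1})_{jj}$ if $j\in L$ and vanishes otherwise. Thus $\mathbb E[(\Gamma'^{-1})_{jj}\mid j\in L]=(\Gamma^{-1})_{jj}$. Since $X_j$ is fixed before the $j$th toss, also $\mathbb E[X_j^{-1}\mid j\in L]=(\Gamma^{-1})_{jj}$. Combining these identities with $\Gamma'_{jj}+X_j=2\Gamma_{jj}$ proves the claim. ∎

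The diagonal part now absorbs the variance created by sampling a Cholesky factor of $\Gamma'$. Sampling within a Cholesky factorisation is also used, for a different purpose, in Ref. [16].

**Lemma 4** (Short Lists on Average). *Let $\Gamma'>0$ and $X=\bigoplus_jX_j>0$ act on at most $n$ blocks, and define $\Lambda_j$ by Eq. (12). Given operators $\sigma_j\ge0$ on $\mathcal H_j$, the operator $\Gamma'+X$ has a list decomposition with*
$$\operatorname{tr}(\sigma_j\Omega)\le12\operatorname{tr}\sigma_j+194\,n\operatorname{tr}(\sigma_j\Lambda_j)\quad\text{for all }j.\tag{13}$$

*Proof.* Choose an integer $h\ge1$ with $4^h\ge n$, and put $q_r=4^{r-h}$ for $r=0,\dots,h$.

*Step 1: Sorting each block into levels.* We use Cuculescu's construction of stopping projections [17]. Fix $j$ and put $Z_h=P_j$. For $r=h-1,\dots,0$, compress $\sigma_j^{1/2}(q_r/12-\Lambda_j)\sigma_j^{1/2}$ to the range of $Z_{r+1}$. Let $Z_r\le Z_{r+1}$ be the spectral projection of this compression for its nonnegative eigenvalues. Put $Z_{-1}=0$.

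Define $Y_{j,r}$ as the range of $\sigma_j^{1/2}Z_r$ for $r<h$, and let $Y_{j,h}=\mathcal H_j$. These subspaces increase with $r$, and
$$\langle v,\Lambda_jv\rangle\le\tfrac1{12}q_r\|v\|^2\qquad(v\in Y_{j,r},\ 0\le r<h).\tag{14}$$
The positive operators $\sigma_{j,r}=\sigma_j^{1/2}(Z_r-Z_{r-1})\sigma_j^{1/2}$ sum to $\sigma_j$, and $\sigma_{j,r}$ is supported in $Y_{j,r}$. For $r\ge1$, the construction gives $\operatorname{tr}[\sigma_{j,r}(q_{r-1}/12-\Lambda_j)]\le0$. Hence
$$\sum_{r\ge1}q_r\operatorname{tr}\sigma_{j,r}\le48\operatorname{tr}(\sigma_j\Lambda_j).\tag{15}$$
Let $\Pi_r$ project onto $\bigoplus_j(Y_{j,r}\ominus Y_{j,r-1})$, which we call level $r$. It commutes with every $P_j$.

*Step 2: Factorising along the levels.* Block Cholesky factorisation, starting from the top level, gives $\Gamma'=A^\dagger A$ with $\Pi_rA\Pi_t=0$ for $r<t$. Its diagonal blocks $A_t=\Pi_tA\Pi_t$ are positive definite on their levels. Put $B=A-1$.

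Let $v$ lie in level $t$. The vector $(A^\dagger)^{-1}v$ has no component above level $t$, and its component in level $t$ is $A_t^{-1}v$. The vector $Bv$ has no component below level $t$. Since $|s-1|\le|s-s^{-1}|$ for $s>0$,
$$\|Bv\|^2\le\|Av-(A^\dagger)^{-1}v\|^2=\langle v,\Psi(\Gamma')v\rangle.$$
Together with Eq. (14), this yields
$$\|B\Pi_tv\|^2\le\tfrac1{12}q_t\|\Pi_tv\|^2\qquad(v\in\mathcal H_j,\ t<h).\tag{16}$$

*Step 3: Sampling.* Let $S_r$ contain each block index independently with probability $q_r$, and define
$$K_{i,r}=P_i\Pi_r\big(1+q_r^{-1}BP_{S_r}\big).$$
The operator $K_{i,r}^\dagger K_{i,r}$ is supported on the list $S_r\cup\{i\}$. Taking expectations,
$$\sum_{i,r}\mathbb E\,K_{i,r}^\dagger K_{i,r}=\Gamma'+\bigoplus_jD_j,\qquad D_j=\sum_{r<h}(q_r^{-1}-1)(B^\dagger\Pi_rB)_{jj}.\tag{17}$$
For $v\in\mathcal H_j$, triangularity, Eq. (16) and Young's convolution inequality give
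$$\langle v,D_jv\rangle\le\frac1{12}\sum_{r<h}\Big(\sum_{t\le r}2^{t-r}\|\Pi_tv\|\Big)^2\le\frac13\sum_{t<h}\|\Pi_tv\|^2.$$
Thus $D_j\le\Pi/3$, where $\Pi$ projects onto $Y_{j,h-1}$. On the other hand, $X_j^{-1}\le2+\Lambda_j$, so Eq. (14) gives $\|X_j^{-1/2}\Pi\|^2\le3$. This is equivalent to $\Pi/3\le X_j$. We conclude that $X_j-D_j\ge0$. Assigning this operator to the list $\{j\}$ and adding it to Eq. (17) gives a list decomposition of $\Gamma'+X$.

*Step 4: Bounding the list size.* For $v\in\mathcal H_j$, the vector $K_{i,r}v$ depends on $S_r$ only through the event $j\in S_r$. The corresponding list has size at most $2+|S_r\setminus\{j\}|$. The last term is independent of that event and has mean at most $nq_r$. Therefore
$$\langle v,\Omega v\rangle\le2\langle v,(\Gamma'+X)v\rangle+2n\Big(\sum_tq_t\|\Pi_tv\|^2+\|Bv\|^2\Big).$$
If $v\in Y_{j,r}$ with $r<h$, each of the two terms in the large parentheses is at most $q_r\|v\|^2$. For the second term, this follows from Eq. (16), Cauchy–Schwarz and $\sum_{t\le r}q_t\le\frac43q_r$. Using $(\Gamma'+X)_{jj}\le4+\Lambda_j$, we obtain
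$$\langle v,\Omega v\rangle\le(8+4nq_r)\|v\|^2+2n\langle v,\Lambda_jv\rangle\qquad(v\in Y_{j,r}).$$
This also holds for $r=h$, because $\Omega\le n(\Gamma'+X)$. Apply it to each $\sigma_{j,r}$ and sum over $r$. Equation (15) and $nq_0\le1$ then give Eq. (13). ∎

### D. From Incompatible Tests to One Measurement

**Lemma 5** (Trading Misses for List Size). *Let $\rho_1,\dots,\rho_n$ be states and $\tilde Q_1,\dots,\tilde Q_n$ tests, with $\mu$ and $\nu$ defined through Eq. (9). Some nonempty $L\subseteq[n]$ has a list decoder with*
$$\alpha'\le8\nu,\qquad\beta'\le2^{14}\left(1/n+\mu+\nu\right).\tag{18}$$

*Proof.* Let each $\mathcal H_j$ be a copy of the output space, and define $Vv=\bigoplus_j\tilde Q_j^{1/2}v$. Write $|V|=(V^\dagger V)^{1/2}$ and $|V^\dagger|=(VV^\dagger)^{1/2}$. With $\varphi(t)=\min\{4,t^{-2}\}$ and $\varphi(0)=4$, put
$$\Gamma=\varphi(|V^\dagger|),\qquad E_\perp=1-V^\dagger\Gamma V,\qquad\sigma_j=P_jV\rho_jV^\dagger P_j.$$
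Then $0<\Gamma\le4$ and $\operatorname{tr}\sigma_j\le1$. Considering $t\ge1/2$ and $t<1/2$ separately shows that
$$\Psi(\Gamma)\le9(|V^\dagger|-1)^2,\qquad0\le E_\perp\le2(|V|-1)^2.$$
The Hermitian operator $H=\begin{pmatrix}0&V^\dagger\\V&0\end{pmatrix}$ satisfies $(|H|-1)^2\le(H-1)^2$. Evaluating this on $v\oplus u$ with $u=P_jVv$ gives
$$\|(|V|-1)v\|^2+\|(|V^\dagger|-1)u\|^2\le\|(1-\tilde Q_j)v\|^2+\sum_{i\ne j}\langle v,\tilde Q_iv\rangle.$$
Averaging over a spectral decomposition of $\rho_j$, we find
$$\operatorname{tr}[\sigma_j\Psi(\Gamma)]\le9(\mu_j+\nu_j),\qquad\operatorname{tr}(\rho_jE_\perp)\le2(\mu_j+\nu_j).\tag{19}$$
For a uniformly random $L$, Lemmas 3 and 4 now provide a list decomposition $\Gamma_{LL}=\sum_{\ell\subseteq L}\Gamma_\ell$ whose size operator obeys
$$\mathbb E[\operatorname{tr}(\sigma_j\Omega)\mid j\in L]\le6+1746\,n(\mu_j+\nu_j).\tag{20}$$

To turn this into a measurement, let $U=(\Gamma_{LL})^{-1}P_L\Gamma$ and $\tilde\Gamma_\ell=U^\dagger\Gamma_\ell U$. The Schur complement $\Gamma-U^\dagger\Gamma_{LL}U$ is positive and vanishes on the blocks in $L$. Add it to $\tilde\Gamma_\emptyset$, so that $\sum_\ell\tilde\Gamma_\ell=\Gamma$. Since $UP_L=P_L$, we have $(\tilde\Gamma_\ell)_{LL}=\Gamma_\ell$, and $\tilde\Gamma_\ell P_j=0$ for $j\in L\setminus\ell$. The decoder outputs $\ell$ on the POVM element $V^\dagger\tilde\Gamma_\ell V$, and it outputs the full list $L$ on $E_\perp$.

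Fix $j\in L$ and write $Vv=u+e$ with $u=P_jVv$. The average of $\|e\|^2$ over $\rho_j$ is $\nu_j$. Lists omitting $j$ annihilate $u$, so
$$\sum_{\ell\not\ni j}\langle Vv,\tilde\Gamma_\ell Vv\rangle\le\langle e,\Gamma e\rangle\le4\|e\|^2.$$
Thus $j$ is missed with probability at most $4\nu_j$. Next, use $\langle Vv,\tilde\Gamma_\ell Vv\rangle\le2\langle u,\Gamma_\ell u\rangle+2\langle e,\tilde\Gamma_\ell e\rangle$ and Eq. (19). They bound the mean list size $s_j$ on input $j$ by
$$s_j\le2\operatorname{tr}(\sigma_j\Omega)+8n\nu_j+2n(\mu_j+\nu_j).$$
By Eq. (20), $\mathbb E\sum_{j\in L}s_j\le\frac n2[12+3502\,n(\mu+\nu)]$. The event $|L|\ge n/2$ has probability at least $1/2$. Hence some $L$ with $|L|\ge n/2$ has $\sum_{j\in L}s_j$ at most twice this bound. For that $L$, Eq. (6) gives $\alpha'\le8\nu$ and $\beta'\le48/n+14008(\mu+\nu)$. ∎

**Proposition 2** (Third Regime). *If $\epsilon\le2^{-19}\gamma$, then $\beta\ge2^{-40}\gamma^{5/3}\epsilon^{1/3}$.*

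*Proof.* Suppose otherwise. Take $n=\lceil2^{19}/\gamma\rceil\le2^{20}/\gamma$ and $\tau=n^2\beta$. Then $\tau<(\epsilon/\gamma)^{1/3}<1/64$ and $\tau^3/n\le2^{-19}\epsilon$. By Lemma 2 and Markov's inequality, some code satisfies both
$$\mu\le6\epsilon+18/n,\qquad\nu\le6\tau\epsilon+48\tau^3/n\le\epsilon/8.$$
Lemma 5 gives a decoded scheme with $\alpha'\le\epsilon$ and $\beta'\le2^{14}(19/n+7\epsilon)\le\frac{26}{32}\gamma$. This is a contradiction. ∎

*Proof of Theorem 1(a).* Proposition 1 gives $\beta\ge\gamma\Delta/4$. It also gives $\beta\ge2^{-22}\gamma^2$ when $\epsilon>2^{-19}\gamma$, and Proposition 2 covers the remaining case. Hence
$$\beta\ge2^{-40}\max\big\{\gamma\Delta,\ \min\{\gamma^2,\gamma^{5/3}\epsilon^{1/3}\}\big\}.$$
Take logarithms and optimise over the scheme. ∎

## V. Extremal Channels: Proof of the Lower Bound

### A. Pure States with a Common Component

For integers $K,N\ge1$ and $0<g\le1$, let $\mathcal A$ have inputs $(k,x)\in[K]\times[N]$. With probability $1-\omega$ it outputs $|k\rangle\otimes|\phi_x\rangle$, where
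$$|\phi_x\rangle=\sqrt g\,|0\rangle+\sqrt{1-g}\,|x\rangle.$$
With probability $\omega$ it outputs an orthogonal erasure flag. Undecoded tests are limited by the squared overlap $g^2$, while decoded tests are limited by $g$ itself.

**Proposition 3** (Channel for the First Two Regimes). *Let $\omega\le1/2$. Then $I^\omega(\mathcal A)\ge\log_2[K/(g^2+1/N)]$, and every decoded scheme for $\mathcal A$ satisfies*
$$\alpha-\omega+2K\beta\ge g/8.\tag{21}$$
*Equation (21) remains valid for any unit vectors $\phi_x$ whose pairwise overlaps have modulus at least $g$.*

*Proof.* For the first claim, use uniform inputs and test the projection onto $|k\rangle\otimes|\phi_x\rangle$.

For Eq. (21), begin with $K=1$ and no erasure. Put $P(y|x)=\langle\phi_x,E_y\phi_x\rangle$. Cauchy–Schwarz gives $g\le\sum_y\sqrt{P(y|x)P(y|x')}$ for all $x,x'$. Average over $x$ and $x'$, split $p_x$ into $p_xt(x,y)$ and $p_x[1-t(x,y)]$, and apply Cauchy–Schwarz to each part. With the notation of Eq. (2),
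$$g\le\sum_y\Big(\sum_xp_x\sqrt{P(y|x)}\Big)^2\le\sum_y\big(\sqrt{\beta_y}+\sqrt{\alpha_y}\big)^2\le2(\alpha+\beta).$$

Now allow any $K$, still without erasure. Let $\pi_k$ be the probability of the label $k$, and let $\alpha^{(k)},\beta^{(k)}$ belong to the scheme conditioned on $k$. The overall probabilities obey $\alpha_0=\sum_k\pi_k\alpha^{(k)}$ and $\beta_0\ge\sum_k\pi_k^2\beta^{(k)}$. Labels with $\pi_k\ge1/(2K)$ have total probability at least $1/2$. Therefore $\alpha_0+2K\beta_0\ge g/4$.

Finally, let $t$ be the average probability of accepting the erasure flag. Then $\alpha=\omega(1-t)+(1-\omega)\alpha_0$ and $\beta=\omega t+(1-\omega)\beta_0$. It follows that $\alpha-\omega+2K\beta\ge(1-\omega)g/4\ge g/8$. ∎

### B. Mixed States with Slightly Tilted Supports

The second channel contains a subspace $Z$ that is reached with probability about $1/k$. Each output also has a weak component tilted slightly towards $Z$. Any $32k$ of these components together cover $Z$, so a measurement cannot exclude many inputs there without making errors. As in constructions for locking [18], we choose the subspaces at random.

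**Proposition 4** (Channel for the Third Regime). *For all integers $k\ge16$ and $s\ge1$, there is a classical-to-quantum channel $\mathcal B$ with $I^0(\mathcal B)\ge\log_2(sk^2)-7$ and*
$$J^\epsilon(\mathcal B)\le\log_2k+9\qquad\text{whenever }\epsilon\le2^{-12}/(s^3k).$$

*Proof. Construction.* We use the following standard estimate [19]. For $a\ge b$ and $t\ge0$, the singular values of an $a\times b$ matrix of independent real standard Gaussians lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$, except with probability at most $2e^{-t^2/2}$. If $a\ge16b$, they therefore lie in $[\frac12\sqrt a,\frac32\sqrt a]$, except with probability at most $2e^{-a/32}$.

Put $m=32k$ and $N=msk$. Let $A$ and $Z$ be $d$-dimensional spaces, where $d$ is a large multiple of $sk$, and write $\mathbb I_A,\mathbb I_Z$ for the projections onto them. For $x\in[N]$, take independent $2d\times(d/k)$ Gaussian matrices $G_x$ with values in $A\oplus Z$. Denote their two halves by $G_x^A$ and $G_x^Z$. Let $H_x$ consist of the first $d/(sk)$ columns of $G_x^Z$.

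Since $N$ does not depend on $d$, a union bound shows that, for large $d$, some realisation has all of the following properties:

1. All singular values of every $G_x^A$ and $G_x^Z$ lie in $[\frac12\sqrt d,\frac32\sqrt d]$.
2. For every set $S$ of $m$ inputs, $8d\le\sum_{x\in S}G_xG_x^\dagger\le72d$.
3. $\sum_{x\in[N]}H_xH_x^\dagger\le\frac94md\,\mathbb I_Z$.

Put $D=\mathbb I_A+s^{-1/2}\mathbb I_Z$. Let $\sigma_x$ and $\zeta_x$ be the states obtained by normalising $DG_xG_x^\dagger D$ and $H_xH_x^\dagger$. By property 1, the first operator has trace in $[d^2/(4k),\,9d^2/(2k)]$, and the second has trace at least $d^2/(4sk)$. Also $H_xH_x^\dagger\le G_x^ZG_x^{Z\dagger}$. For every set $S$ of $m$ inputs, we thus have
$$\frac{\mathbb I_Z}{18sd}\le\frac1m\sum_{x\in S}\sigma_x\le\frac9d,\qquad\frac1m\sum_{x\in S}\zeta_x\le\frac{9s}d\mathbb I_Z,\qquad\frac1N\sum_{x\in[N]}\zeta_x\le\frac9d\mathbb I_Z.\tag{22}$$
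The channel $\mathcal B$ has the following outputs on $\mathbb C^N\oplus A\oplus Z$:
$$\rho_x=\Big(1-\frac1k-\frac1{sk}\Big)|x\rangle\langle x|+\frac1k\zeta_x+\frac1{sk}\sigma_x.\tag{23}$$

*Undecoded work.* Use uniform inputs and the support projections $Q_x=|x\rangle\langle x|+\Pi_x$, so that $\alpha=0$. The rank of $\Pi_x$ is at most $2d/k$. By property 1, every unit vector $u$ in the support of $\sigma_x$ has $\|\mathbb I_Zu\|^2\le9/s$. The support of $\zeta_x$ adds at most $d/(sk)$ dimensions, so $\operatorname{tr}(\Pi_x\mathbb I_Z)\le10d/(sk)$. Equation (22) gives
$$\beta\le\frac1N+\frac1k\cdot\frac9d\cdot\frac{10d}{sk}+\frac1{sk}\cdot\frac9d\cdot\frac{2d}k\le\frac{2^7}{sk^2}.$$

*Decoded work.* Consider any decoded scheme with $\alpha\le2^{-12}/(s^3k)$. Call an input *light* if $p_x\le1/(4m)$, and *heavy* otherwise. If the heavy inputs have total probability at least $1/2$, then
$$\beta\ge\sum_{x\text{ heavy}}p_x^2\operatorname{tr}(\rho_xQ_x)\ge\frac{1/2-\alpha}{4m}\ge\frac1{2^9k},$$
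as required.

Otherwise, $\zeta:=\sum_{x\text{ light}}p_x\zeta_x$ has trace at least $1/2$, and $\bar\rho\ge\zeta/k$. Every probability vector with entries at most $1/m$ is a convex combination of uniform distributions on sets of size $m$. The first two parts of Eq. (22) therefore apply, after normalisation, to any weights $u_x\in[0,1/(4m)]$ with total at least $1/4$. In particular, $\zeta\le(9s/d)\,\mathbb I_Z$.

Fix an outcome $y$. If $\sum_xp_xt(x,y)\ge1/4$, then $\beta_y\ge\operatorname{tr}(E_y\zeta)/(4k)$. If not, the weights $u_x=p_x[1-t(x,y)]$ on the light inputs have total at least $1/4$. Hence
$$\sum_{x\text{ light}}u_x\sigma_x\ge\frac{\mathbb I_Z}{72sd}\ge\frac{\zeta}{648s^2},$$
and Eq. (23) gives $\alpha_y\ge\operatorname{tr}(E_y\zeta)/(648s^3k)$. Summing over all outcomes,
$$4k\beta+648s^3k\,\alpha\ge\operatorname{tr}\zeta\ge\tfrac12.$$
The second term is less than $1/4$, so $\beta\ge1/(16k)$. ∎

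### C. Choosing the Parameters

*Proof of Theorem 1(b).* Put $\gamma=2^{-w}$ and $\Delta=\epsilon-\omega$.

Suppose first that $\epsilon\le\gamma/8$. Use Proposition 4 with $k=\lfloor2^{w-9}\rfloor$ and $s=\lfloor(\gamma/(8\epsilon))^{1/3}\rfloor$. Then $\epsilon s^3k\le2^{-12}$, so $J^\epsilon\le w$. Since $k\ge2^{w-10}$ and $s\ge\frac14(\gamma/\epsilon)^{1/3}$,
$$I^\omega\ge I^0\ge\tfrac53w+\tfrac13\log_2\tfrac1\epsilon-29\ge F_{\omega,\epsilon}(w)-29.$$

Now suppose that $\epsilon>\gamma/8$. Then $F_{\omega,\epsilon}(w)\le2-\log_2[\gamma(\gamma+\Delta)]$. It therefore suffices to achieve $J^\epsilon\le w$ and $2^{-I^\omega}\le2^{11}\gamma(\gamma+\Delta)$. Put $K=1+\lfloor\Delta/(2\gamma)\rfloor$ and $g=32K\gamma$, so that $16\Delta\le g\le32(\gamma+\Delta)$.

If $g\le1$, use Proposition 3 with $N\ge g^{-2}$. For $\alpha\le\epsilon$, Eq. (21) gives $2K\beta\ge g/16$, that is, $\beta\ge\gamma$. Moreover, $2^{-I^\omega}\le2g^2/K=64\gamma g\le2^{11}\gamma(\gamma+\Delta)$.

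If $g>1$, then $\gamma+\Delta>1/32$. Use the noiseless classical channel with $M=\lfloor2^{w-1}\rfloor$ inputs. Every scheme has $\beta\ge\sum_x[p_x\operatorname{tr}(\rho_xQ_x)]^2\ge(1-\alpha)^2/M$. Since $(1-\epsilon)^2\ge1/2$, this gives $J^\epsilon\le w$. Finally, $2^{-I^\omega}\le1/M\le4\gamma\le2^7\gamma(\gamma+\Delta)$. ∎

## VI. Implications for the Dynamical Landauer Principle

Fix $\omega<\epsilon$ in the range of Theorem 1. Taking $w$ large in part (b) shows that the two entropic quantities in Eq. (5) can differ by $\log_2[1/(\epsilon-\omega)]-O(1)$. Cheng's error term is thus necessary even if the receiver only wants work and never needs to identify a message. At equal errors, we obtain the following.

**Corollary 1** (Work Retained at Equal Error). *For every channel and $0<\epsilon\le1-1/\sqrt2$,*
$$I^\epsilon\ge J^\epsilon\ge\min\Big\{\tfrac12I^\epsilon,\ \tfrac35I^\epsilon-\tfrac15\log_2\tfrac1\epsilon\Big\}-24.$$
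*For each such $\epsilon$ and every $w\ge13$, some channel has $J^\epsilon\le w$ and $I^\epsilon\ge2w-29$. Some channel also has $J^\epsilon\le13$ and $I^\epsilon\ge\frac13\log_2(1/\epsilon)-8$.*

*Proof.* Set $\omega=\epsilon$ in Theorem 1. ∎

Hence, once $I^\epsilon\ge2\log_2(1/\epsilon)$, decoding retains at least half of the work, up to a constant. The converse of Ref. [1] can halve the Wang–Renner converse in this regime, and it can do no better. When the error is very small compared with $2^{-I^\epsilon}$, decoding can instead lose all but a bounded amount.

The loss is not confined to a single channel use.

**Corollary 2** (Extensive Loss at Exponentially Small Error). *Let $\mathcal A$ be the channel of Sec. V A with $K=1$ and no erasure. For every $m\ge1$ and $0<\epsilon\le g^m/16$,*
$$I^\epsilon(\mathcal A^{\otimes m})\ge m\log_2\frac1{g^2+1/N},\qquad J^\epsilon(\mathcal A^{\otimes m})\le m\log_2\frac1g+5.$$

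*Proof.* Product inputs and product tests give the first bound. The outputs of any two input strings have overlap at least $g^m$, so Eq. (21) gives the second. ∎

For $g<1$ and large $N$, the ratio of these two rates approaches two. The corresponding zero-error list-decoding rate follows from Ref. [11]. Corollary 2 shows that the separation persists for transmitted energy at a positive, exponentially small error.

## VII. Conclusion

We have determined, up to a universal additive constant, the largest amount of work that can be lost by decoding first in the energy task of Ref. [1], for errors $\omega\le\epsilon\le1-1/\sqrt2$ (Theorem 1). The same result fixes how far the converse of that work can improve on the Wang–Renner converse (Corollary 1). The main tool combines incompatible tests into one measurement, paying for their misses in list size and not in error (Lemma 5).

Three questions are left open. First, what are the best additive constants in Theorem 1? Second, our channels for the third regime depend on the target parameters. Can tensor powers of one fixed channel also attain the coefficients $5/3$ and $1/3$ at the level of rates? Finally, part (a) holds for every assistance class $\Theta$, while part (b) concerns unassisted channels. What is the worst-case loss when the sender and receiver share entanglement?

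## Appendix A: Proof of Fact 1

Consider a classical version of $\mathcal N$ acting on a classical bipartite input. Conditioning on the reference value $x$ gives outputs $\rho_x$ of $\mathcal N$. An event $\Lambda$ with $P_{XY}(\Lambda)>1-\epsilon$ defines a decoded scheme in which $t$ is the indicator of $\Lambda$. This scheme has $\alpha<\epsilon$ and $\beta=(P_X\times P_Y)(\Lambda)$. Thus $D_0^\epsilon(P_{XY}\|P_X\times P_Y)\le J^\epsilon$. This proves $J_\Phi^\epsilon\le J^\epsilon$ and, by Eq. (3), the last inequality in Eq. (4). The middle inequality holds by definition.

Conversely, take a decoded scheme with $\alpha\le\epsilon$. Replacing $t$ by $(1-\delta)t+\delta$ for a small $\delta>0$ makes $\alpha<\epsilon$ and increases $\beta$ by at most $\delta$. Partition $[0,1)$ into intervals $U_x$ of length $p_x$. Partition it separately into intervals $V_y$ of length $\operatorname{tr}(E_y\bar\rho)$, and also into $M$ equal cells.

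Given a cell, the encoder draws a uniform point in it and sends the signal $x$ whose interval contains that point. On outcome $y$, the decoder draws a uniform point in $V_y$ and reports its cell. Outcomes of probability zero are assigned arbitrarily. This classical version maps the uniform input to the exactly uniform output.

Within each rectangle $U_x\times V_y$, keep a subrectangle of relative area $t(x,y)$. The union of these subrectangles has area $\beta$. For uniform input, the two sampled points fall in this union with probability $1-\alpha>1-\epsilon$. Let $\Lambda$ be the set of pairs of cells that meet the union. Then $P_{XY}(\Lambda)>1-\epsilon$, and $(P_X\times P_Y)(\Lambda)\to\beta$ as $M\to\infty$. Letting $\delta\to0$ and optimising over the scheme gives $J_\Phi^\epsilon\ge J^\epsilon$. Applying Eq. (3) to the same classical versions gives the first inequality in Eq. (4). ∎
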